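# A Short Proof of the Limiting Control Variate Coefficient for Stratified Sampling

Claude

*Autonomous unpublished manuscript*

*Abstract.* Hickernell, Lemieux and Owen (2005) showed that, under stratified sampling of the unit interval with one point in each of $n$ equal strata, the optimal control variate coefficient tends to the coefficient in a regression of derivatives on derivatives. They assumed Hölder continuous derivatives, linearly independent for the controls. We give a self-contained proof consisting of one exact identity and one passage to the limit. Continuity of the derivatives can replace the Hölder condition. The same argument covers cubic stratification in any fixed dimension, for Lipschitz functions and controls with linearly independent gradients. It also shows that a randomly shifted grid can have a different limiting coefficient.

*Key words and phrases:* Control variates, quasi-Monte Carlo, stratification, variance reduction.

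## 1. INTRODUCTION

Our problem is to estimate $I=\int f(x)\,dx$, an integral over $[0,1)^s$, with the help of functions $h=(h_1,\dots,h_J)^T$ whose integral $\theta$ is known. From sample points $X_1,\dots,X_n$ we form

$$
\hat I_\beta=\frac1n\sum_{i=1}^n\bigl(f(X_i)-\beta^T(h(X_i)-\theta)\bigr). \tag{1}
$$

For independent uniform points, the best $\beta$ comes from regressing $f$ on $h$. Hickernell, Lemieux and Owen (2005), hereafter HLO, showed that this changes when the points are balanced. Their one formally stated and proved result, Lemma 1 of that article, concerns $s=1$ with one point in each of $n$ equal strata. If $f'$ and $h'$ are Hölder continuous and the matrix below is invertible, then the best coefficient converges to

$$
\beta^\infty=\left(\int_0^1h'(x)h'(x)^T\,dx\right)^{-1}\int_0^1h'(x)f'(x)\,dx. \tag{2}
$$

Their proof takes a variance expansion from Owen (1997). It then tracks how the remainder depends on $\beta$, and uses an eigenvalue bound to exclude minimizers away from $\beta^\infty$.

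The variance of this sampling scheme has been studied since Haber (1966), and its leading term has several elementary derivations. Owen (2013) and He and Zhu (2017) treat it by Taylor expansion within each stratum. Carpentier and Munos (2012, Lemma 2) use dominated convergence across the strata. On an interval one can also start from a mean value formula for covariances, related to Chebyshev's integral inequality; see Ostrowski (1970).

Here we magnify every stratum to unit size. The rescaled covariance matrix of the sample averages is then exactly an average of covariances of difference quotients, and (2) follows because difference quotients tend to derivatives. The magnification is not new. It is the unfolding map of homogenization theory (Cioranescu, Damlamian and Griso, 2002), where such limits are standard. Our contribution is to use it to shorten the proof of (2).

Section 2 recalls the optimal coefficient at a fixed sample size. Section 3 proves (2) and treats the cube and the shifted grid. Section 4 works an example exactly, and Section 5 compares the proof with the earlier ones.

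### 1.1 Notation

We stack the integrand and the controls into the column vector $F=(f,h_1,\dots,h_J)^T$. The sample averages of $f$, $h$ and $F$ are $\hat I$, $\hat H$ and $\hat F$. For a random vector $Y$, $\mathrm{Cov}(Y)$ is its covariance matrix. Gradients are rows, so $\nabla F$ has $J+1$ rows and $s$ columns. The symbol $U$ always denotes a uniform random point of $[0,1)^s$. The floor function acts coordinatewise.

## 2. THE OPTIMAL COEFFICIENT

Put $\Sigma_n=\mathrm{Cov}(\hat H)$ and $\gamma_n=\mathrm{Cov}(\hat H,\hat I)$. Under any sampling scheme with finite second moments,

$$
\mathrm{Var}(\hat I_\beta)=\mathrm{Var}(\hat I)-2\beta^T\gamma_n+\beta^T\Sigma_n\beta .
$$

When $\Sigma_n$ is invertible it is positive definite, and this quadratic has the unique minimizer

$$
\beta_n=\Sigma_n^{-1}\gamma_n. \tag{3}
$$

This familiar formula is equation (15) of HLO. Both $\Sigma_n$ and $\gamma_n$ are blocks of $\mathrm{Cov}(\hat F)$, and multiplying that matrix by a positive number leaves (3) unchanged.

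## 3. LIMITS OF THE OPTIMAL COEFFICIENT

### 3.1 Strata in the Unit Interval

Let $X_1,\dots,X_n$ be independent, with $X_i$ uniform on $[(i-1)/n,i/n)$. The following theorem contains Lemma 1 of HLO.

THEOREM 1. *Let $f,h_1,\dots,h_J$ be continuously differentiable on $[0,1]$, and let $\int_0^1h'(x)h'(x)^T\,dx$ be invertible. Then $\mathrm{Var}(\hat I_\beta)$ has a unique minimizer $\beta_n$ for all large $n$, and $\beta_n\to\beta^\infty$ as given by* (2).

PROOF. For $x,u\in[0,1)$, let $a=\lfloor nx\rfloor/n$ be the left end of the stratum containing $x$, and put

$$
Z_n(x,u)=n\bigl(F(a+u/n)-F(a)\bigr)=\int_0^uF'(a+t/n)\,dt. \tag{4}
$$

The point $a+t/n$ is within $1/n$ of $x$, and $F'$ is uniformly continuous. Hence $Z_n(x,u)\to uF'(x)$ uniformly in $(x,u)$.

For $x$ in stratum $i$, the vector $Z_n(x,U)$ is distributed as $nF(X_i)$ minus a constant. By independence of the $X_i$, followed by the uniform convergence,

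$$
\begin{aligned}
n^3\,\mathrm{Cov}(\hat F)&=\frac1n\sum_{i=1}^n\mathrm{Cov}\bigl(nF(X_i)\bigr)=\int_0^1\mathrm{Cov}\bigl(Z_n(x,U)\bigr)\,dx\\
&\longrightarrow\int_0^1\mathrm{Cov}\bigl(UF'(x)\bigr)\,dx=\frac1{12}\int_0^1F'(x)F'(x)^T\,dx.
\end{aligned} \tag{5}
$$

In particular $12n^3\Sigma_n\to\int h'h'^T$ and $12n^3\gamma_n\to\int h'f'$. The first limit is invertible, so $\Sigma_n$ is invertible for large $n$, and (3) converges to (2). □

Formula (4) explains why the derivatives in (2) are not centered. After magnification, the value of $F$ at the start of a stratum is a constant that covariances ignore. The slope multiplies the random variable $U$, so it survives even when it is the same in every stratum.

The Hölder condition of HLO is needed only for a rate.

COROLLARY 1. *In the setting of Theorem* 1, *suppose that every component $g$ of $F$ satisfies $|g'(x)-g'(y)|\le B|x-y|^\Delta$ on $[0,1]$, where $B<\infty$ and $0<\Delta\le1$. Then the error in the limit* (5) *is $O(n^{-\Delta})$, and $\beta_n=\beta^\infty+O(n^{-\Delta})$.*

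PROOF. Let $M$ bound the absolute values of the components of $F'$. By (4), the components of $Z_n(x,u)$ and $uF'(x)$ are bounded by $M$ and differ by at most $Bn^{-\Delta}$. By bilinearity and the Cauchy–Schwarz inequality, corresponding entries of the two covariance matrices integrated in (5) differ by at most $2MBn^{-\Delta}$. Finally, the map $(A,b)\mapsto A^{-1}b$ is smooth wherever $A$ is invertible. □

The diagonal entries of (5), with this error bound, give the variance expansion that HLO quote as their equation (21).

### 3.2 Strata in the Unit Cube

Now fix $s\ge1$ and cut $[0,1)^s$ into $n=m^s$ cubes of side $1/m$. Draw one uniform point from each, independently. HLO sketch the analogue of (2) for functions with two continuous derivatives. The proof above gives it for all Lipschitz functions, including those with kinks.

We use Rademacher's theorem, that a Lipschitz function on an open subset of $\mathbb R^s$ is differentiable almost everywhere (Evans and Gariepy, 1992, Section 3.1). It is not needed for the differentiable functions that HLO consider.

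THEOREM 2. *Suppose that every component $g$ of $F$ satisfies $|g(x)-g(y)|\le L\|x-y\|_2$ on $[0,1]^s$, where $L<\infty$, and that $\int\nabla h\,\nabla h^T\,dx$ is invertible. Then $\mathrm{Var}(\hat I_\beta)$ has a unique minimizer $\beta_n$ for all large $m$, and as $m\to\infty$,*

$$
\beta_n\to\left(\int\nabla h\,\nabla h^T\,dx\right)^{-1}\int\nabla h\,\nabla f^T\,dx. \tag{6}
$$

PROOF. For $x,u\in[0,1)^s$, put $a=\lfloor mx\rfloor/m$ and

$$
Z_m(x,u)=m\bigl(F(a+u/m)-F(a)\bigr).
$$

Each component of $Z_m$ is bounded by $L\sqrt s$. Both $a$ and $a+u/m$ lie within $\sqrt s/m$ of $x$. Hence, wherever $F$ is differentiable, the definition of the derivative gives $Z_m(x,u)\to\nabla F(x)u$ for every $u$.

The identity in (5) holds for the same reason as before, with factor $m^2n$ in place of $n^3$. Apply bounded convergence, first in $u$ and then in $x$, to get

$$
m^2n\,\mathrm{Cov}(\hat F)=\int\mathrm{Cov}\bigl(Z_m(x,U)\bigr)\,dx\longrightarrow\int\mathrm{Cov}\bigl(\nabla F(x)U\bigr)\,dx=\frac1{12}\int\nabla F\,\nabla F^T\,dx.
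$$

The last step holds because $\mathrm{Cov}(U)$ is $1/12$ times the identity matrix. Now (3) yields (6), as in Theorem 1. □

### 3.3 A Randomly Shifted Grid

Return to $s=1$ and take $X_i=(i-1+U)/n$, with a single $U$ shared by all the points. At the end of their Section 6.1, HLO remark that (2) is the best coefficient for this rule as well. The remark needs correcting, though their Lemma 1 does not depend on it. With a shared $U$, the integral over $x$ moves inside the covariance.

PROPOSITION 1. *Let $J=1$, and let $f$ and $h$ be continuously differentiable on $[0,1]$ with $h(1)\ne h(0)$. For the shifted grid, the optimal coefficient is unique for all large $n$ and converges to*

$$
\frac{f(1)-f(0)}{h(1)-h(0)}. \tag{7}
$$

PROOF. With $Z_n$ from (4) and $d=F(1)-F(0)$,

$$
n\hat F-\sum_{i=1}^nF\Bigl(\frac{i-1}{n}\Bigr)=\int_0^1Z_n(x,U)\,dx\longrightarrow Ud
$$

uniformly in $U$. The subtracted sum is not random, so $n^2\,\mathrm{Cov}(\hat F)\to dd^T/12$. Now apply (3). □

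## 4. AN EXACT EXAMPLE

Take $s=J=1$, $f(x)=x$ and $h(x)=x^2$. Write $X_i=c_i+W_i/n$, where $c_i=(i-1/2)/n$ and $W_i$ is uniform on $[-1/2,1/2)$. The variables $W_i$ and $W_i^2$ are uncorrelated, with variances $1/12$ and $1/180$. The averages of $c_i$ and $c_i^2$ over $i$ are $1/2$ and $1/3-1/(12n^2)$.

Under stratification the $W_i$ are independent, and

$$
12n^3\gamma_n=1,\qquad 12n^3\Sigma_n=\frac43-\frac4{15n^2},\qquad \beta_n=\frac{15n^2}{20n^2-4}\to\frac34,
$$

in agreement with (2). For the shifted grid the $W_i$ are all equal, and

$$
12n^2\gamma_n=1,\qquad 12n^2\Sigma_n=1+\frac1{15n^2},\qquad \beta_n=\frac{15n^2}{15n^2+1}\to1,
$$

in agreement with (7). Thus the two limits can differ.

The example also shows the difficulty in comparing variances over all $\beta$. Under stratification,

$$
12n^3\,\mathrm{Var}(\hat I_\beta)-\int_0^1(f'-\beta h')^2\,dx=-\frac{4\beta^2}{15n^2}.
$$

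This remainder is quadratic in $\beta$, whereas equation (23) of HLO bounds it linearly. Their argument can be repaired with a quadratic bound. The proof of Theorem 1 avoids the issue because $\beta$ does not appear in (5).

## 5. CONCLUSIONS

The whole proof of (2) is the difference quotient (4), the display (5) and the least squares formula (3). Compared with the proof of HLO, it needs no imported variance expansion, no error bound uniform in $\beta$ and no eigenvalue estimate.

One could also shorten their proof by combining (3) with one of the elementary derivations cited in Section 1, but more steps would remain. The Taylor route splits each within-stratum variance into a linear part, a remainder and a cross term. It bounds the last two, identifies a Riemann sum and then passes from variances to covariances. The mean value route must first establish its covariance formula, still needs a Riemann sum argument and is tied to intervals. In (5) the identity is exact, all the covariances are handled together, and the only moment computed is $\mathrm{Var}(U)=1/12$.

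Theorems 1 and 2 rely on independence between strata. They do not address the coefficient that HLO propose, without proof, for scrambled nets in higher dimensions.
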